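# Limits of the UV-Outer Bound for Multi-Receiver Broadcast Channels

Claude

*Autonomous unpublished manuscript*

## A Square-Root Law for Its Chain Extension

***Abstract:*** **For the two-user discrete memoryless Broadcast Channel (BC), the maximum of $I(U;Y_1)+I(X;Y_2|U)$ bounds the sum-rate capacity from above, and equals it when the second receiver knows the first message. The natural $K$-user counterpart is the *chain value* $S=\max\sum_k I(U_k;Y_k|U_1,\dots,U_{k-1})$. It is shown that both properties fail for every $K\ge3$, and the worst-case order of the failure is determined. First, the sum-rate capacity of every $K$-user discrete memoryless BC is proved to be at most $(\sqrt K+3/2)S$, even if each receiver knows the messages of all preceding receivers. Next, a three-user channel without side information is constructed whose sum-rate capacity exceeds $1.01S$ for one ordering of the receivers. Finally, $K$-user channels without side information are constructed whose sum-rate capacity exceeds $(\sqrt K/4)S$ for all orderings. For any fixed $\ell$, these channels can be chosen so that the same holds when $S$ is evaluated on blocks of up to $\ell$ letters. The examples come from a random construction and have large finite alphabets.**

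***Index Terms: Network Information Theory; Broadcast Channels; UV-Outer Bound; Receiver Side Information; Superposition Coding.***

# Contents

- I. Introduction
- II. Preliminaries and Network Model
- III. The Multi-Receiver Broadcast Channel
- Conclusion
- Appendix

# I. INTRODUCTION

Shannon's capacity formula [1] describes arbitrarily long codes through a single use of the channel. Much of network information theory seeks formulas of this kind for basic networks and then tries to carry them over to larger ones. For the two-user Broadcast Channel (BC), a central formula is

$$\max_{P_{UX}}\ \big(I(U;Y_1)+I(X;Y_2|U)\big). \tag{I~1}$$

It bounds the sum-rate capacity from above, as in the Körner–Marton bound [2] and the UV-outer bound of Nair and El Gamal [3]. It is also the exact sum-rate capacity when receiver $Y_2$ knows the message of receiver $Y_1$ [4].

Farsani [5] derives both facts from one framework. He observes in [5, Sec. III.D.1] that the UV-outer bound collects the constraints of the two capacity regions with one-sided receiver side information. Since the bound has no straightforward multi-user extension, he suggests first finding the capacity when the receivers know one another's messages in a degraded order.

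Both problems have an obvious candidate answer, which we call the *chain value*:

$$S=\max_{P_{U_1\dots U_KX}}\ \sum_{k=1}^K I(U_k;Y_k|U_1,\dots,U_{k-1}). \tag{I~2}$$

The two-user converse does not prove it, because the Csiszár–Körner identity compares only two output sequences. This leaves open whether the statement itself fails. We show that it does, and we determine by how much, up to a constant factor.

## ➢ Previous Works:

For two users, the UV-outer bound can be loose [6], and auxiliary receivers improve it [7]. Marton's inner bound was recently shown to be sub-optimal [8]. Salek and Smith [9] characterize the two-user capacity region using auxiliary variables of unbounded cardinality. In all these works (I~1) remains a valid upper bound. For $K$ users, Sato's outer bound is available; Yao and Jafar [10] identify it as the capacity region with non-signaling assistance.

For three receivers, capacity is known for less-noisy channels [11] and for several classes with receiver side information [12], [13]. The closest negative results concern degraded message sets. Nair and El Gamal [14] showed that the straightforward extension of the two-receiver capacity region is sub-optimal for three receivers. Nair and Yazdanpanah [15] proved sub-optimality of superposition coding for another three-receiver problem. Both results involve a common message. We know of no earlier channel whose private-message sum-rate capacity exceeds (I~2).

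## ➢ Our Contribution in This Paper:

All results concern discrete memoryless BCs with private messages.

In Subsection III.B, we prove that the sum-rate capacity is at most $(\sqrt K+3/2)S$, even with side information in degraded order. Single-user bounds give only the factor $K$. The theorem also covers weighted sums whose weights do not increase along the order.

In Subsections III.C and III.D, we construct channels without side information that exceed the chain value. Three receivers suffice to exceed it for one ordering. With $K$ receivers, the ratio exceeds $\sqrt K/4$ for all orderings at once. Thus neither the sum-rate formula of [5, Prop. III.24] nor the UV-outer bound extends in chain form beyond two users, and the worst-case error is a factor $\Theta(\sqrt K)$.

Several ingredients have precedents. Our converse applies the chain rule in a random order, as in area theorems [16], and reveals a random set of extra observations, as in [17]. Our code cancels unknown interference by repetition, which resembles blind interference alignment [18]. Repetition also occurs in the Han–Kobayashi counterexample of [19]. The analysis of the examples uses the standard list-recovery property of random codes (see [20] for the notion) and elementary information-spectrum estimates [21].

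# II. PRELIMINARIES AND NETWORK MODEL

## II.A) Preliminaries

***Notations:*** Channel alphabets and auxiliary alphabets are finite. We write $[1:K]=\{1,\dots,K\}$ and $U^k=(U_1,\dots,U_k)$, with $U^0$ constant. For a prime $q$, $\mathbb F_q$ is the field with $q$ elements. For discrete random variables $A,B$, define the random variable

$$\imath(A|B)\triangleq-\log_q P_{A|B}(A|B).$$

Its mean is $H(A|B)$ in $q$-ary units.

***Lemma II.1)*** *Let $A,B,C$ be discrete random variables and $z>0$. Let $\mathcal S(B)$ be a set determined by $B$ with at most $q^\sigma$ elements. Then*

$$Pr\big(A\in\mathcal S(B),\ \imath(A|B)>\sigma+z\big)\le q^{-z}, \tag{II~1}$$

$$Pr\big(\imath(A|B,C)>\imath(A|B)+z\big)\le q^{-z}. \tag{II~2}$$

*Proof of Lemma II.1)* Given $B$, the first event involves at most $q^\sigma$ values, each of probability below $q^{-\sigma-z}$. The second claim follows from Markov's inequality and $\mathbb E[P(A|B)/P(A|B,C)]\le1$. ■

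We also use the fact that $b$ independent uniform vectors in $\mathbb F_q^b$ are linearly dependent with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$.

## II.B) The Broadcast Channel with Side Information in Degraded Order

***Definition II.1:*** *In a $K$-user discrete memoryless BC $\mathbb P(y_1,\dots,y_K|x)$, the transmitter maps independent uniform messages $M_k\in[1:2^{nR_k}]$ to a codeword $X^n$. Receiver $k$ estimates $M_k$ from $Y_k^n$. With side information in degraded order, it also knows $M_1,\dots,M_{k-1}$.*

Achievability is defined by vanishing average error probability. The sum-rate capacities without and with side information are denoted by $\mathcal C_{sum}$ and $\mathcal C^{SI}_{sum}$. Clearly, $\mathcal C_{sum}\le\mathcal C^{SI}_{sum}$.

***Definition II.2:*** *For weights $\mu_1\ge\dots\ge\mu_K\ge0$, let*

$$S(\mu)\triangleq\sup_{P_{U^KX}}\sum_{k=1}^K\mu_kI(U_k;Y_k|U^{k-1}),\qquad T(\mu)\triangleq\max_{P_X}\sum_{k=1}^K\mu_kI(X;Y_k), \tag{II~3}$$

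*where $U^K\to X\to(Y_1,\dots,Y_K)$ forms a Markov chain. For unit weights we write $S$.*

*Let $S_\pi^{(i)}$ be $1/i$ times the value of $S$ for the $i$-fold product channel with the receivers arranged in the order $\pi$. Put*

$$\overline S_\ell\triangleq\max_\pi\ \max_{1\le i\le\ell}S_\pi^{(i)}.$$

Thus $S\le\overline S_\ell$. In (II~3) one may always take $U_K=X$.

# III. THE MULTI-RECEIVER BROADCAST CHANNEL

## III.A) A Brief Review of the Two-User Case

***Proposition III.1)*** **[4], [5, Prop. III.24]**, *For $K=2$, the capacity region with side information in degraded order is*

$$\bigcup_{P_{UX}}\left\{\begin{array}{l}(R_1,R_2)\in\mathbb R_+^2:\\ R_1\le I(U;Y_1),\quad R_2\le I(X;Y_2)\\ R_1+R_2\le I(U;Y_1)+I(X;Y_2|U)\end{array}\right\}. \tag{III~1}$$

The receiver indices are exchanged relative to [5]. It follows that $\mathcal C_{sum}\le\mathcal C^{SI}_{sum}=S$ for $K=2$.

The UV-outer bound imposes the last constraint of (III~1) for both orderings. Its chain extension would assert that, for every achievable rate tuple, some $P_{U^KX}$ satisfies

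$$\sum_{k=1}^KR_k\le\sum_{k=1}^{K-1}I(U_{\pi(k)};Y_{\pi(k)}|U_{\pi(1)},\dots,U_{\pi(k-1)})+I(X;Y_{\pi(K)}|U_{\pi(1)},\dots,U_{\pi(K-1)}) \tag{III~2}$$

for all orderings $\pi$. This would imply $\mathcal C_{sum}\le S$.

The direct part does extend. Encode $M_k$ in the $k$-th layer of a superposition code. With side information, receiver $k$ knows the earlier layers and can decode its own at any rate below $I(U_k;Y_k|U^{k-1})$. Hence $S\le\mathcal C^{SI}_{sum}$ for all $K$.

## III.B) A New Outer Bound for Any Number of Receivers

***Theorem III.1)*** *Consider a $K$-user discrete memoryless BC with side information in degraded order, and weights $\mu_1\ge\dots\ge\mu_K\ge0$. Every achievable rate tuple satisfies*

$$\sum_{k=1}^K\mu_kR_k\le\min\left\{\sqrt{2S(\mu)T(\mu)},\ \Big(\sqrt K+\frac32\Big)S(\mu)\right\}. \tag{III~3}$$

We build a chain from the code. For a selected set of receivers, the chain contains part of an independent copy of the output. This recovers the information those receivers decode, but it also reveals information about later messages. The proof balances the two effects.

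Fix a length-$n$ code. By Fano's inequality, $H(M_k|Y_k^n,M^{k-1})\le n\epsilon_n$, where $\epsilon_n\to0$ along a reliable sequence of codes.

Let $\tilde Y_k^n$ be the output of a fresh copy of the $k$-th marginal channel with input $X^n$. Given the messages, these copies are independent of one another and of the true outputs. Independently of everything else, draw $\phi_k,\tau_{k,1},\dots,\tau_{k,n}$ i.i.d. uniformly on $[0,1]$ for each $k$. Define

$$J_k\triangleq\{t:\tau_{k,t}<\phi_k\},\qquad Z_k\triangleq\big(J_k,(\tilde Y_{k,t})_{t\in J_k}\big).$$

For a set $\mathcal A\subseteq[1:K]$ of selected receivers, let $G_0$ be constant and define

$$G_k\triangleq\big(M^k,(Z_i)_{i\in\mathcal A,\,i\le k}\big),$$

$$a_k\triangleq\frac{\mu_k}{n}I(M_k;Y_k^n|G_{k-1}),\qquad c_k\triangleq\frac{\mu_k}{n}\sum_{t=1}^nI(X_t;Y_{k,t}|G_{k-1}).$$

Note that $a_k$ and $c_k$ depend on $\mathcal A$ only through $\mathcal A\cap[1:k-1]$. Let $Q$ be an independent time index, uniform on $[1:n]$.

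***Lemma III.1)*** *For every $\mathcal A$,*

$$\sum_k\mu_k(R_k-\epsilon_n)\le\sum_ka_k+\frac12\sum_{k\in\mathcal A}c_k. \tag{III~4}$$

*Moreover, for every $k$,*

$$a_k\le c_k\le\mu_kI(X_Q;Y_{k,Q}), \tag{III~5}$$

$$c_k+\sum_{i\in\mathcal A,\,i<k}a_i\le S(\mu). \tag{III~6}$$

*Proof of Lemma III.1)* Since $G_j$ contains $M^j$, the chain rule gives

$$n\sum_{k\le j}R_k\le I(M^K;G_j)=\sum_{k\le j}H(M_k|G_{k-1})+\sum_{k\in\mathcal A,\,k\le j}I(M^K;Z_k|G_{k-1},M_k).$$

By Fano's inequality, $H(M_k|G_{k-1})\le I(M_k;Y_k^n|G_{k-1})+n\epsilon_n$. The channel is memoryless and $Pr(t\in J_k)=1/2$, so

$$I(M^K;Z_k|G_{k-1},M_k)\le\frac12\sum_t\big(H(\tilde Y_{k,t}|G_{k-1})-H(\tilde Y_{k,t}|X_t)\big)=\frac12\sum_tI(X_t;Y_{k,t}|G_{k-1}).$$

Multiply the resulting inequality for $j$ by $\mu_j-\mu_{j+1}\ge0$, where $\mu_{K+1}=0$, and sum over $j$. This yields (III~4).

The first inequality of (III~5) follows from memorylessness. The second follows from the Markov chain $(Q,G_{k-1})\to X_Q\to Y_{k,Q}$.

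To prove (III~6), take $X=X_Q$, $U_i=(Q,G_i)$ for $i<k$, and $U_k=X_Q$, with the remaining auxiliaries constant. This choice is admissible in (II~3), because the $G_i$ contain copies of the outputs and not the true outputs. The $k$-th term of the weighted chain is at least $c_k$. For $i\in\mathcal A$ with $i<k$, we have

$$\begin{aligned}
nI(U_i;Y_{i,Q}|U^{i-1})&\ge\sum_tI(M_i,Z_i;Y_{i,t}|G_{i-1})\\
&\overset{(a)}{\ge}\sum_t\sum_{\mathcal J}Pr(J_i\setminus\{t\}=\mathcal J)\,I(M_i,Y_{i,\mathcal J};Y_{i,t}|G_{i-1})\\
&\ge\sum_t\sum_{\mathcal J}Pr(J_i\setminus\{t\}=\mathcal J)\,I(M_i;Y_{i,t}|G_{i-1},Y_{i,\mathcal J})\\
&\overset{(b)}{=}I(M_i;Y_i^n|G_{i-1}),
\end{aligned}$$

where $Y_{i,\mathcal J}=(Y_{i,s})_{s\in\mathcal J}$. In (a), we discard $\tilde Y_{i,t}$ and replace the remaining copies by true outputs, which preserves the joint distribution. For (b), note that $J_i\setminus\{t\}$ has the same distribution as $\{s:\tau_{i,s}<\tau_{i,t}\}$. The double sum is therefore the chain rule averaged over a random ordering of the time indices.

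Hence the $i$-th weighted term is at least $a_i$. All other terms are nonnegative, which proves (III~6). ■

*Proof of Theorem III.1)* If $S(\mu)=0$, then all $a_k$ and $c_k$ vanish, and (III~4) proves the claim. Assume $S(\mu)>0$. Applying (III~5) and (III~6) to the last selected receiver gives

$$\sum_{k\in\mathcal A}a_k\le S(\mu). \tag{III~7}$$

First, select each receiver independently with probability $p$. The number $a_k$ is independent of the event $k\in\mathcal A$, so (III~7) gives $p\,\mathbb E\sum_ka_k\le S(\mu)$. By (III~5), $\mathbb E\sum_{k\in\mathcal A}c_k\le pT(\mu)$. Thus the right side of (III~4) has mean at most

$$\frac{S(\mu)}p+\frac{pT(\mu)}2.$$

If $T(\mu)\ge2S(\mu)$, take $p=\sqrt{2S(\mu)/T(\mu)}$. Otherwise, take $\mathcal A=\emptyset$ and use $\sum_ka_k\le T(\mu)\le\sqrt{2S(\mu)T(\mu)}$. Letting $n\to\infty$ proves the first bound.

For the second bound, let $N=\lceil2\sqrt K\rceil$ and $\theta=S(\mu)/N$. Examine the receivers in order, and select $k$ exactly when $a_k>\theta$. By (III~7), at most $N$ receivers are selected. By (III~6), the $i$-th selected receiver has $c_k\le S(\mu)-(i-1)\theta$. The right side of (III~4) is therefore at most

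$$K\theta+S(\mu)+\frac12\sum_{i=1}^N\big(S(\mu)-(i-1)\theta\big)=\Big(\frac KN+1+\frac{N+1}4\Big)S(\mu)\le\Big(\sqrt K+\frac32\Big)S(\mu).$$

Letting $n\to\infty$ completes the proof. ■

***Remark III.1:*** Without side information, the receivers may be renumbered to suit any nonnegative weights. Theorem III.1 then gives an outer bound on the entire private-message capacity region.

## III.C) A Class of Channels with Repeatable Interference

From now on, information is measured in $q$-ary units. For $0<\rho<1$, define

$$\kappa(\rho)\triangleq\frac{1-(1-\rho)\exp(\rho)}{\rho}=\sum_{j\ge2}\frac{j-1}{j!}\rho^{j-1}.$$

The series shows that $\rho/2<\kappa(\rho)<1$.

Fix rational numbers $\rho\in(0,1)$, $\alpha_k\in(0,1]$ and $R_k>0$, and put $R_\Sigma=\sum_kR_k$. Call a positive integer $D$ *admissible* if

$$m\triangleq\rho D,\qquad D_k\triangleq\alpha_kD,\qquad b_k\triangleq R_km$$

are all integers. The channel input is $x=(v_1,\dots,v_K)$ with $v_k\in\mathbb F_q^{b_k}$. Its dimension $d=\sum_kb_k$ satisfies

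$$d/D=\rho R_\Sigma. \tag{III~8}$$

Each receiver is of one of the following two types. All random choices are independent across receivers and channel uses.

***Definition III.1: Collision receiver;*** *Suppose that $R_k<\alpha_k\kappa(\rho)$, so that $b_k<D_k$. Receiver $k$ has its own set $\mathcal E_k$ of $D_k$ labels. Each label $e$ carries a fixed function $g_e:\mathbb F_q^d\to\mathbb F_q$. For $b_k$ of the labels, called direct labels, $g_e\equiv0$. The others are called parity labels.*

*In each channel use, the output is erased with probability $1-\alpha_k$. Otherwise, $e\in\mathcal E_k$ and $\lambda\in\mathbb F_q^{b_k}$ are drawn uniformly, and*

$$Y_k=\big(e,\ \lambda,\ g_e(x)+\langle\lambda,v_k\rangle\big). \tag{III~9}$$

Thus each label occurs with probability $1/D$.

***Definition III.2: Plain receiver of width $h$;*** *Suppose that $R_k<\alpha_k$. With probability $\alpha_k/h$, the output is $(B,Bv_k)$, where $B$ is a uniform $h\times b_k$ matrix over $\mathbb F_q$. Otherwise, it is erased. For this receiver, $\mathcal E_k=\emptyset$.*

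The idea is as follows. The term $g_e(x)$ is interference that depends on all messages. If the input is repeated and the same label occurs twice, subtraction removes it. In the chain expression, by contrast, gaining $1/D$ from a label costs one of the $d$ input dimensions, as long as the input is not nearly exhausted. Repetition achieves about $d/m$, which is $1/\rho$ times $d/D$.

We first prove the statement about repetition.

***Lemma III.2)*** *Let $\eta>0$. For every sufficiently large admissible $D$, every sufficiently large prime $q$, and any parity functions $g_e$,*

$$\mathcal C_{sum}\ge(1-\eta)R_\Sigma.$$

*Proof of Lemma III.2)* Let $V_1,\dots,V_K$ be independent and uniform, and send $(V_1,\dots,V_K)$ in $m$ consecutive channel uses. Independent random codebooks over these blocks achieve the rates $I(V_k;Y_k^m)/m$ simultaneously, without side information.

Consider a collision receiver. Each occurrence of a direct label gives a linear equation in $V_k$. A parity label occurring $j\ge1$ times gives $j-1$ equations, obtained by subtracting its first observation from the others. The number of equations is therefore

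$$N_k=\#\{\text{unerased outputs}\}-\#\{\text{distinct parity labels observed}\}.$$

Given the labels, the coefficient vectors of these equations are independent and uniform.

The two counts have means $\rho D_k$ and $(D_k-b_k)(1-(1-1/D)^m)$. Each has variance at most $D_k$: the first is binomial, and the second is a sum of pairwise negatively correlated indicators. Write $\beta=b_k/D_k=\rho R_k/\alpha_k$. As $D\to\infty$,

$$N_k/D_k\to\rho-(1-\beta)\big(1-\exp(-\rho)\big)\quad\text{in probability}.$$

This limit exceeds $\beta$ exactly when $\beta<1-(1-\rho)\exp(\rho)$, which is our assumption $R_k<\alpha_k\kappa(\rho)$. Hence $Pr(N_k\ge b_k)\to1$.

For a plain receiver, the number $N_k$ of equations satisfies $N_k/m\to\alpha_k>R_k$ in probability, and the same conclusion holds. In neither case does the distribution of $N_k$ depend on $q$.

The event that the equations have full rank is determined by the labels and coefficients, which are observed and are independent of the input. On this event, the receiver recovers $V_k$. Consequently,

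$$\frac1mI(V_k;Y_k^m)\ge R_k\,Pr(N_k\ge b_k)\Big(1-\frac1{q-1}\Big).$$

Summing over $k$ proves the lemma. ■

Next we choose the parity functions. Let $\mathcal E$ be the disjoint union of the sets $\mathcal E_k$; it is nonempty in our examples. For a family $\boldsymbol\lambda=(\lambda_e)_{e\in\mathcal E}$, put

$$f_e^{\boldsymbol\lambda}(x)\triangleq g_e(x)+\langle\lambda_e,v_k\rangle,\qquad e\in\mathcal E_k.$$

Call $\boldsymbol\lambda$ *regular* if the linear functions $f_e^{\boldsymbol\lambda}$ with direct labels are linearly independent.

***Lemma III.3)*** *For every prime $q$, the parity functions can be chosen so that the following holds. For every regular $\boldsymbol\lambda$, every $\mathcal B\subseteq\mathcal E$ and all lists $L_e\subseteq\mathbb F_q$,*

$$\#\{x:f_e^{\boldsymbol\lambda}(x)\in L_e\text{ for all }e\in\mathcal B\}\le2q^d\prod_{e\in\mathcal B}\frac{|L_e|}q+\Big((d+2)|\mathcal E|+2\sum_{e\in\mathcal B}|L_e|\Big)\log_2q. \tag{III~10}$$

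*Proof of Lemma III.3)* See the Appendix. ■

Fix such functions for each $q$, and consider an arbitrary distribution $P_{U^KX}$. Let $\Lambda=(\Lambda_e)_{e\in\mathcal E}$ be uniform and independent of $(U^K,X)$, and let $F_e=f_e^\Lambda(X)$. For $0\le k\le K$, define

$$r_k\triangleq\imath(X|U^k),\qquad s_{k,e}\triangleq\imath(F_e|U^k,\Lambda).$$

We call the random vector of all $r_k$ and $s_{k,e}$ the *profile*. Since $\mathbb E\,s_{k,e}=H(F_e|U^k,\Lambda_e)$, a collision receiver satisfies

$$I(U_k;Y_k|U^{k-1})=\mathbb E\,\Delta_k,\qquad\Delta_k\triangleq\frac1D\sum_{e\in\mathcal E_k}(s_{k-1,e}-s_{k,e}). \tag{III~11}$$

***Lemma III.4)*** *Fix all parameters except $q$, and choose any $P_{U^KX}$ for each $q$. Every increasing sequence of primes has a subsequence along which the profile converges in distribution and its mean converges to the mean of the limit. Almost surely, the limit satisfies the following for all labels $e$ and all applicable $k$:*

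$$0\le s_{k,e}\le\min\{1,r_k\}, \tag{III~12}$$

$$0\le s_{k-1,e}-s_{k,e}\le r_{k-1}-r_k, \tag{III~13}$$

$$\sum_{e:\ s_{k,e}<r_k}(1-s_{k,e})\le d. \tag{III~14}$$

*Proof of Lemma III.4)* See the Appendix. ■

The lemma applies in particular to distributions that come within $1/q$ of the supremum defining $S$. Therefore, to bound $\limsup_{q\to\infty}S$, it suffices to bound the relevant function of the profile for every real vector satisfying (III~12)–(III~14). Note that if $r_k>1$, the sum in (III~14) runs over all labels.

## III.D) Channels Whose Capacity Exceeds the Chain Value

### III.D.1) The Three-User BC

***Theorem III.2)*** *There is a three-user discrete memoryless BC such that, for the ordering $Y_1,Y_2,Y_3$,*

$$\mathcal C^{SI}_{sum}\ge\mathcal C_{sum}>1.01\,S.$$

*Proof of Theorem III.2)* Let receivers 1 and 2 be collision receivers, and let receiver 3 be plain with width $h=1000$. Take

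$$\rho=\tfrac12,\qquad\alpha_1=1,\qquad\alpha_2=\alpha_3=\gamma\triangleq0.49,\qquad(R_1,R_2,R_3)=(0.351,\,0.172,\,0.489).$$

These choices are permitted, because $\kappa(1/2)=2-\exp(1/2)>0.3512$ and $0.49\times0.3512>0.172$. We have $R_\Sigma=1.012$. By Lemma III.2, we can fix $D$ so that $\mathcal C_{sum}\ge1.011$ for all large $q$. By (III~8),

$$\nu\triangleq d/D=0.506,\qquad\nu+\gamma<1.$$

For the third receiver, put $s_*=\imath(BV_3|U^2,B)$, where $V_3$ is the third block of $X$. Then $s_*\le r_2$. By (II~1), $Pr(s_*>h+z)\le q^{-z}$, so $\mathbb E(s_*-h)^+\le1/\ln q$. Hence

$$I(U_3;Y_3|U^2)\le\frac\gamma h\,\mathbb E\,s_*\le\mathbb E\,\Delta_3+\frac1{\ln q},\qquad\Delta_3\triangleq\frac\gamma h\min\{h,r_2\}.$$

It remains to bound $\Delta_1+\Delta_2+\Delta_3$ under (III~12)–(III~14). There are three cases.

1. *Suppose $r_2>1$.* Each summand of $\Delta_1$ and $\Delta_2$ is at most $(1-s_{2,e})/D$. Thus (III~14) with $k=2$ gives $\Delta_1+\Delta_2\le\nu$. Also $\Delta_3\le\gamma$.

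2. *Suppose $r_1>1\ge r_2$.* Then (III~14) with $k=1$ gives $\Delta_1\le\nu$. Moreover, $\Delta_2\le\gamma$ and $\Delta_3\le\gamma/h$.

3. *Suppose $r_1\le1$.* For $0\le s\le r_1$, we have
$$1-s\le(1-r_1)+r_1(1-s)\mathbf 1\{s<r_1\}.$$
Together with (III~14), this gives $\Delta_1\le1-r_1+r_1\nu$. Since $s_{1,e}\le r_1$ and $r_2\le1$, we also have $\Delta_2\le\gamma r_1$ and $\Delta_3\le\gamma/h$.

In every case, the sum is at most $1+\gamma/h=1.00049$. By Lemma III.4, $S\le1.0005$ for all large $q$. Finally, $1.011>1.01\times1.0005$. ■

***Remarks III.2:***

1. Adding receivers with constant outputs gives the same result for every $K\ge3$. Thus the identity $\mathcal C^{SI}_{sum}=S$ and the bound (III~2) are both false for every $K\ge3$.
2. The gap is at least $0.01\log_2q$ bits, so no additive constant independent of the alphabets repairs either statement.
3. Theorem III.2 concerns one ordering. This suffices to refute (III~2), which is asserted for all orderings.

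### III.D.2) The $K$-User BC

***Theorem III.3)*** *For every $K\ge2$ and every $\ell\ge1$, there is a $K$-user discrete memoryless BC without side information such that*

$$\mathcal C_{sum}>\frac{\sqrt K}4\,\overline S_\ell. \tag{III~15}$$

*Proof of Theorem III.3)* The function $Kw/(1+2\rho Kw)$ is strictly increasing in $w>0$. It equals $\sqrt K/4$ at $\rho=K^{-1/2}$ and $w=\rho/2$. Since $\kappa(\rho)>\rho/2$, continuity provides rational $\rho\in(0,1)$ and $w>0$ with

$$w<\kappa(\rho),\qquad Kw>\frac{\sqrt K}4(1+2\rho Kw).$$

Choose a rational $\delta\in(0,1)$ and a number $\eta>0$ so small that

$$(1-\eta)Kw>\frac{\sqrt K}4(1+2\rho Kw+K\ell\delta). \tag{III~16}$$

Let all receivers be collision receivers with $\alpha_k=\delta$ and $R_k=\delta w$. By Lemma III.2, fix $D$ so that, for all large $q$,

$$\mathcal C_{sum}\ge(1-\eta)\delta Kw. \tag{III~17}$$

We first bound the single-letter chain. Consider a vector satisfying (III~12)–(III~14). Let $j$ be the first index in $[1:K]$ with $r_j\le1$, and let $j=K+1$ if there is none. Then

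$$\sum_{k<j}\Delta_k\le\frac1D\sum_{k<j}\sum_{e\in\mathcal E_k}(1-s_{j-1,e})\le\frac dD.$$

Indeed, the sum is empty if $j=1$. Otherwise $r_{j-1}>1$, and (III~14) applies to all labels.

Suppose $j\le K$. In $\mathcal E_j$, each label with $s_{j,e}=r_j$ contributes at most $(1-r_j)/D$ to $\Delta_j$. The other labels contribute at most $d/D$ in total. For the later receivers, we use (III~13). This gives

$$\Delta_j\le\delta(1-r_j)+\frac dD,\qquad\sum_{k>j}\Delta_k\le\delta\sum_{k>j}(r_{k-1}-r_k)\le\delta r_j.$$

Thus $\sum_k\Delta_k\le\delta+2d/D$ in all cases. Renumbering the receivers preserves the form of the channel and property (III~10). By Lemma III.4 and (III~8), for every ordering $\pi$,

$$\limsup_{q\to\infty}S_\pi^{(1)}\le\delta(1+2\rho Kw). \tag{III~18}$$

Now consider $i\le\ell$ channel uses with an arbitrary distribution $P_{U^KX^i}$. Condition on the erasure pattern of receiver $k$, which is independent of $(U^K,X^i)$.

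The pattern in which only time $t$ is unerased has probability at most $\delta$. It therefore contributes at most $I(U_k;Y_{k,t}|U^{k-1})$ to $I(U_k;Y_k^i|U^{k-1})$. Given a pattern with $N\ge2$ unerased outputs, the mutual information is at most $N\le N(N-1)$. Since $\mathbb E[N(N-1)]\le i^2\delta^2$,

$$I(U_k;Y_k^i|U^{k-1})\le\sum_{t=1}^iI(U_k;Y_{k,t}|U^{k-1})+i^2\delta^2.$$

For each $t$, the pair $(U^K,X_t)$ is an admissible single-letter choice. Summing over $k$, in any ordering, gives

$$S_\pi^{(i)}\le S_\pi^{(1)}+K\ell\delta^2. \tag{III~19}$$

Combining (III~16)–(III~19) proves (III~15) for all large $q$. ■

***Corollary III.1)*** *For every $K\ge2$ and $\ell\ge1$, with suprema over all $K$-user discrete memoryless BCs having $S>0$,*

$$\frac{\sqrt K}4<\sup\frac{\mathcal C_{sum}}{\overline S_\ell}\le\sup\frac{\mathcal C^{SI}_{sum}}{S}\le\sqrt K+\frac32.$$

*Proof of Corollary III.1)* Combine Theorems III.1 and III.3 with $\mathcal C_{sum}\le\mathcal C^{SI}_{sum}$ and $S\le\overline S_\ell$. ■

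***Note:*** *On the channels of Theorem III.3, a code that uses no side information exceeds $\sqrt K/4$ times the superposition sum-rate $S$ obtained with side information in the best degraded order.*

# CONCLUSION

We determined how far the chain formula for the two-user BC extends. It is a valid sum-rate bound for two users and is false for every larger number. For $K$-user discrete memoryless channels, it becomes valid after multiplication by $\sqrt K+3/2$, and no factor smaller than $\sqrt K/4$ suffices. This order is unchanged by side information in degraded order, by the choice of ordering, or by evaluating the formula on a fixed number of letters. We have not determined the best constant, and our examples do not address small alphabets or Gaussian channels.

# APPENDIX

➢ ***Proof of Lemma III.3***

Choose the values $g_e(x)$ independently and uniformly, for all parity labels $e$ and all $x$. Fix a regular $\boldsymbol\lambda$, a set $\mathcal B$ and lists $L_e$. We may assume that the lists are nonempty.

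By regularity, the number of inputs satisfying the direct constraints is exactly $q^d\prod_{e\in\mathcal B,\ e\text{ direct}}(|L_e|/q)$. Each of these inputs satisfies the parity constraints independently, with probability $\prod_{e\in\mathcal B,\ e\text{ parity}}(|L_e|/q)$. The count $N$ on the left of (III~10) is therefore binomial with mean

$$\bar N=q^d\prod_{e\in\mathcal B}\frac{|L_e|}{q}.$$

Since $\mathbb E\,2^N\le\exp(\bar N)\le4^{\bar N}$, we have $Pr(N>2\bar N+t)\le2^{-t}$. Thus (III~10) fails for this choice with probability at most

$$q^{-(d+2)|\mathcal E|}\prod_{e\in\mathcal B}q^{-2|L_e|}.$$

There are at most $q^{d|\mathcal E|}$ families $\boldsymbol\lambda$. Each label is either outside $\mathcal B$ or has a nonempty list, and summing over these options contributes the factor

$$1+\sum_{j\ge1}\binom qjq^{-2j}\le2.$$

The total failure probability is at most $(2/q^2)^{|\mathcal E|}<1$, so a suitable choice exists. ■

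➢ ***Proof of Lemma III.4***

Since $\Lambda$ is independent of $(U^K,X)$, we have $r_k=\imath(X|U^k,\Lambda)$. Since $F_e$ is a function of $(X,\Lambda)$,

$$0\le s_{k,e}\le r_k,\qquad r_k-s_{k,e}=\imath(X|F_e,U^k,\Lambda). \tag{A~1}$$

By (II~1), $Pr(r_k>d+z)\le q^{-z}$. The profiles are therefore tight and uniformly integrable, which gives the required subsequence.

Suppose that a continuous function of the profile exceeds each fixed $\epsilon>0$ with probability tending to zero. Then that function is almost surely nonpositive in the limit. It thus suffices to prove approximate versions of the constraints.

By (II~1), $Pr(s_{k,e}>1+\epsilon)\le q^{-\epsilon}$. Together with (A~1), this proves (III~12). Now apply (II~2) with $C=U_k$, first to $A=F_e$, $B=(U^{k-1},\Lambda)$, and then to $A=X$, $B=(F_e,U^{k-1},\Lambda)$. In the limit,

$$s_{k,e}\le s_{k-1,e},\qquad r_k-s_{k,e}\le r_{k-1}-s_{k-1,e},$$

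which is (III~13).

For (III~14), fix $k$ and a nonempty set $\mathcal B\subseteq\mathcal E$. For $\sigma=(\sigma_e)_{e\in\mathcal B}$, define

$$\Phi_{\mathcal B}(\sigma)\triangleq\max\Big\{\max_{e\in\mathcal B}\sigma_e,\ \ d-\sum_{e\in\mathcal B}(1-\sigma_e)\Big\}.$$

Let $1/\epsilon$ be a positive integer, and let $\Gamma=\{0,\epsilon,2\epsilon,\dots,2\}^{\mathcal B}$. For $\sigma\in\Gamma$, consider the lists

$$L_e\triangleq\{y:Pr(F_e=y|U^k,\Lambda)\ge q^{-\sigma_e}\}.$$

They are determined by $(U^k,\Lambda)$ and satisfy $|L_e|\le q^{\sigma_e}$. If $\Lambda$ is regular, let $\mathcal S_\sigma$ be the set of inputs $x$ with $f_e^\Lambda(x)\in L_e$ for all $e\in\mathcal B$. Otherwise, let $\mathcal S_\sigma=\emptyset$. By (III~10), for all large $q$,

$$|\mathcal S_\sigma|\le\big(2+(d+4)|\mathcal E|\log_2q\big)\,q^{\Phi_{\mathcal B}(\sigma)}\le q^{\Phi_{\mathcal B}(\sigma)+\epsilon}.$$

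By (II~1), except with probability at most $|\Gamma|q^{-\epsilon}$, we have $r_k\le\Phi_{\mathcal B}(\sigma)+2\epsilon$ for every $\sigma\in\Gamma$ with $X\in\mathcal S_\sigma$.

With probability tending to one, $\Lambda$ is regular and all $s_{k,e}$ are at most $2$. In that case, round $(s_{k,e})_{e\in\mathcal B}$ upward to a point $\sigma\in\Gamma$. Then $X\in\mathcal S_\sigma$. Hence, with probability tending to one,

$$r_k\le\Phi_{\mathcal B}\big((s_{k,e})_{e\in\mathcal B}\big)+(|\mathcal E|+2)\epsilon.$$

Since $\epsilon$ can be arbitrarily small and there are finitely many pairs $(k,\mathcal B)$, the limit almost surely satisfies

$$r_k\le\Phi_{\mathcal B}\big((s_{k,e})_{e\in\mathcal B}\big)\qquad\text{for all }k\text{ and all nonempty }\mathcal B. \tag{A~2}$$

Take $\mathcal B=\{e:s_{k,e}<r_k\}$. If this set is empty, (III~14) is trivial. Otherwise, the first term in the maximum defining $\Phi_{\mathcal B}$ is smaller than $r_k$. Then (A~2) gives $\sum_{e\in\mathcal B}(1-s_{k,e})\le d-r_k\le d$. ■
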